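# The Constant Capacity Lot-Sizing Problem with Sales and Backlogging: an Algorithm and a Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the complexity of single-item lot-sizing when sales are decision variables, capacity is constant and backlogging is allowed. The problem can be solved with $O(n^6)$ operations for $n$ periods. It remains strongly polynomial with concave piecewise linear revenues and convex piecewise linear stock costs. Start-up costs make it NP-hard, even when the price and all costs are constant over time, and its convex hull can then require extended formulations of size $2^{\Omega(n/\log n)}$.

These results extend to a dichotomy. Fix any nondecreasing cost on the set-ups of $k$ consecutive periods, to be charged on windows specified by the instance. The resulting problem, with stock bounds allowed, is polynomial if this cost is multimodular and NP-hard otherwise. We also show that sales make uncapacitated lot-sizing in series NP-hard when the number of levels is part of the input.

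**Keywords:** lot-sizing, sales, backlogging, start-ups, multimodularity, computational complexity, extended formulations.

## 1 Introduction

Loparic, Pochet and Wolsey [12] studied uncapacitated lot-sizing with bounded sales and safety stocks, and gave a dynamic program and the convex hull. They announced a polynomial algorithm for constant capacity, and named backlogging and start-ups as further features required in practice. Polynomial algorithms are known for constant capacity with backlogging [7], [17], for constant capacity with sales [9], and for sales with backlogging [18]; see [3] for a survey. We know of no earlier complexity result for the three features together.

The standard approach to constant capacity lists polynomially many candidate stock levels in advance; a general recent version is [13]. Without backlogging, sales fit this approach, because within a regeneration interval they can be ranked by margin once and for all. With capacity and backlogging, the stock may change sign many times without being zero. The margin of a sale then depends on the timing of the set-ups, and the ranking is lost. We show that an uncrossing property takes its place, and that the problem becomes hard when interactions between set-ups destroy this property.

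Problem LSB (constant capacity Lot-sizing with Sales and Backlogging) has $n$ periods and a capacity $C>0$. Period $t$ has a demand $d_t$ of either sign, a sales bound $u_t\ge0$, a price $p_t$ and a unit production cost $c_t$. It also has set-up, storage and backlogging costs $f_t,h_t,b_t\ge0$, and possibly infinite stock bounds $L_t\le U_t$. All finite data are rational. With production $x_t$, set-up $y_t$, sales $v_t$, stock $s_t$ and backlog $r_t$, the formulation is

$$
(F1)\qquad
\begin{aligned}
\min\ &\sum_{t=1}^n (f_ty_t+c_tx_t+h_ts_t+b_tr_t-p_tv_t),\\
&(s_{t-1}-r_{t-1})+x_t=d_t+v_t+(s_t-r_t) &&\text{for all } t,\\
&0\le v_t\le u_t,\quad 0\le x_t\le Cy_t,\quad y_t\in\{0,1\} &&\text{for all } t,\\
&L_t\le s_t-r_t\le U_t,\quad s_t,r_t\ge0 &&\text{for all } t,\\
&s_0=r_0=s_n=r_n=0.
\end{aligned}
$$

An initial stock can be subtracted from $d_1$. A free final stock can be modelled by an extra period for its disposal.

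We also use a more general formulation. Fix integers $m,k\ge1$. A *set-up rule* is a function $\varphi:\mathbb Z^k\to\mathbb Q\cup\{+\infty\}$ that is infinite outside $\{0,\dots,m\}^k$. An instance specifies a set $T\subseteq\{k,\dots,n\}$ and weights $q_t>0$ for $t\in T$. With net stock $\sigma_t=s_t-r_t$ and outflow $w_t=d_t+v_t$, problem LSB($\varphi$) is

$$
(F2)\qquad
\begin{aligned}
\min\ &\sum_{t=1}^n \big(f_ty_t+c_tx_t+G_t(w_t)+H_t(\sigma_t)\big)+\sum_{t\in T}q_t\,\varphi(y_{t-k+1},\dots,y_t),\\
&\sigma_t=\sigma_{t-1}+x_t-w_t,\quad 0\le x_t\le Cy_t,\quad y_t\in\{0,\dots,m\}\quad\text{for all }t,\\
&\sigma_0=\sigma_n=0 .
\end{aligned}
$$

Here $f_t\ge 0$. The functions $G_t$ and $H_t$ are convex and piecewise linear on closed intervals and infinite elsewhere, and the domain of $G_t$ is bounded. Finite ends of domains count as breakpoints, and $K\ge n$ is the total number of breakpoints. Formulation (F1) is a special case with $m=1$, $T=\emptyset$ and $K=O(n)$. The *discrete* problem DLSB($\varphi$) has the additional constraints $x_t=Cy_t$, so that all batches are full.

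Write $\wedge$ and $\vee$ for componentwise minimum and maximum, and put
$$\Phi(Y_0,\dots,Y_k)=\varphi(Y_1-Y_0,\dots,Y_k-Y_{k-1}).$$
The rule is *multimodular*, a notion due to Hajek [11], if $\Phi$ is submodular:

$$\Phi(A\wedge B)+\Phi(A\vee B)\le\Phi(A)+\Phi(B)\qquad\text{for all }A,B\in\mathbb Z^{k+1}.\tag{1}$$

Convex costs on sums of consecutive $y_t$ are multimodular. An example is a limit on the number of set-ups in $k$ consecutive periods. The start-up cost $\max\{y_2-y_1,0\}$ is not multimodular: take $A=(1,1,1)$ and $B=(0,1,2)$. Nor is a fixed charge $\min\{y_1,1\}$ per order when $m\ge2$: take $A=(1,1)$ and $B=(0,2)$. We call $\varphi$ *nondecreasing* if it is nondecreasing on $\{0,\dots,m\}^k$.

We next recall the structure of optimal solutions, which goes back to Florian and Klein [7] and Swoveland [15]. Call $t$ a *regeneration point* if $t\in\{0,n\}$ or $\sigma_t$ is a breakpoint of $H_t$. If $i<j$ are consecutive regeneration points, $[i+1,j]$ is a *regeneration interval*. Call $x_t$ *loose* if $0<x_t<Cy_t$, and $w_t$ *loose* if it is not a breakpoint of $G_t$.

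**Lemma 1.1** *Among the cheapest solutions of (F2) with a given $y$, take the one with $(w,x)$ lexicographically largest. Each of its regeneration intervals contains at most one loose variable.*

**Proof.** Suppose one interval has two loose variables, in periods $l\le l'$. Change them by $\pm\varepsilon$, with signs chosen so that the only stocks affected are $\sigma_l,\dots,\sigma_{l'-1}$. None of these stocks is at a breakpoint. For small $|\varepsilon|$ the change is therefore feasible and its cost is linear in $\varepsilon$, hence zero. One of the two directions increases $(w,x)$ lexicographically, a contradiction. ∎

The rest of the paper is organized as follows. Section 2 solves LSB($\varphi$) in strongly polynomial time for nondecreasing multimodular rules, and hence solves LSB. Section 3 shows that start-ups cause NP-hardness and rule out compact extended formulations. Section 4 proves the same for every rule that is not multimodular, and shows that sales, backlogging and capacity are all needed for this. Section 5 treats production in series. We end with some open questions.

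## 2 The Algorithm

A small example shows both the difficulty and the remedy. Consider four periods with $C=10$, full batches and demands of 5, entered with a backlog $V\in[0,4]$. An amount $v\in[0,1]$ may be sold in period 2 at price zero. The only cost is $|\sigma_1|+|\sigma_3|$.

The plan $y=(1,0,0,1)$ costs $10+v$ and refuses the sale. The plan $(0,1,1,0)$ costs $10-v$ and accepts it. So in a chain of such blocks with different sales bounds, the timing of the set-ups generates subset sums as stock levels.

However, the cumulative production curves of these two plans cross. Their upper and lower envelopes, $(1,0,1,0)$ and $(0,1,0,1)$, have optimal costs $9-2V$ and $10+2V$. The total is again 19, so uncrossing loses nothing. We use this to show that a value function involves only $O(n^2)$ plans.

**Theorem 2.1** *Let $\varphi$ be a fixed multimodular rule.*

1. *DLSB($\varphi$) can be solved with $O(n^2K^2)$ arithmetic operations.*
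2. *If $\varphi$ is also nondecreasing, LSB($\varphi$) can be solved with $O(n^3K^3)$ arithmetic operations.*

*Both algorithms are strongly polynomial. In particular LSB can be solved with $O(n^6)$ operations.*

The proof rests on two lemmas about the discrete problem. The *label* of period $t$ is $(y_{t-k+2},\dots,y_t)$, where $y_t=0$ for $t\le0$. The number of labels is the constant $(m+1)^{k-1}$.

Fix a period $i$, its stock $\sigma_i=\beta$ and its label. We also allow the value of one later $y_l$ to be prescribed. For $j\ge i$, let $F_{j,\eta}(\sigma)$ be the least cost of periods $i+1,\dots,j$ using full batches, subject to $\sigma_j=\sigma$ and to period $j$ having label $\eta$. The cost of a window is charged to its last period.

Let $F^y$ be the same function when the whole plan $y$ is prescribed. It is convex and piecewise linear on a closed interval. It has $O(K)$ breakpoints, because each period contributes at most the segments of $G_t$ and the breakpoints of $H_t$. Thus $F_{j,\eta}=\min_yF^y$ is piecewise linear and lower semicontinuous.

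The first lemma uses the lattice argument of Topkis [16]. Related structure appears in all-or-nothing ordering [8] and in mixing sets [6], [19].

**Lemma 2.2** *If $\varphi$ is multimodular, the domain of $F_{j,\eta}$ is a union of at most $mn^2+1$ disjoint intervals, on each of which $F_{j,\eta}=F^y$ for a single plan $y$. Hence $F_{j,\eta}$ has $O(n^2K)$ pieces.*

**Proof.** Count batches backwards from period $j$:
$$Y_t=y_{t+1}+\dots+y_j\quad(i-k+1\le t\le j),\qquad Z_t=\sigma_t+CY_t\quad(i\le t\le j).$$
Then $Y_j=0$, $Z_j=\sigma_j$, and
$$y_t=Y_{t-1}-Y_t,\qquad w_t=Z_{t-1}-Z_t,\qquad \sigma_t=Z_t-CY_t.\tag{2}$$
For integral $Y$ with $Y_j=0$, let $\Gamma(Y,Z)$ be the cost of this solution, or $+\infty$ if it is infeasible. The final stock $Z_j$ is left free.

Every convex function $\gamma:\mathbb R\to\mathbb R\cup\{+\infty\}$ satisfies
$$\gamma\big((a\wedge a')-(e\wedge e')\big)+\gamma\big((a\vee a')-(e\vee e')\big)\le\gamma(a-e)+\gamma(a'-e'),$$
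because the arguments on the left lie between those on the right and have the same sum. Apart from the rule, each cost term is a convex function of one difference in (2), and each constraint confines one such difference to an interval. The rule contributes the terms $q_t\Phi(-Y_{t-k},\dots,-Y_t)$, which are submodular by (1). Therefore $\Gamma$ is submodular.

Let $(Y,Z)$ and $(Y',Z')$ be optimal for final stocks $\sigma\le\sigma'$. Their meet has final stock $\sigma$, and their join has final stock $\sigma'$. Together these cost at most $F_{j,\eta}(\sigma)+F_{j,\eta}(\sigma')$, so both are optimal.

Taking $\sigma=\sigma'$ shows that there is a componentwise least optimal vector $Y(\sigma)$. Taking $\sigma\le\sigma'$ then gives
$$Y(\sigma)\le Y(\sigma)\wedge Y(\sigma')\le Y(\sigma').$$
The integers $Y_i,\dots,Y_{j-1}$ determine the plan, and their sum lies in $[0,mn^2]$. So $Y(\sigma)$ takes at most $mn^2+1$ values.

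Finally, suppose that $Y(\sigma)=Y(\sigma'')$ and $\sigma<\sigma'<\sigma''$. Then $\sigma'$ is in the domain by convexity of the corresponding $F^y$, and $Y(\sigma')=Y(\sigma)$ by monotonicity. So each value is taken on an interval. ∎

Dynamic programming on piecewise linear value functions is a known technique in capacitated lot-sizing [4]. Lemma 2.2 makes it polynomial here.

**Lemma 2.3** *If $\varphi$ is multimodular, all the functions $F_{j,\eta}$ for a given start can be computed with $O(n^2K^2)$ operations on numbers of polynomial size.*

**Proof.** For $j=i$, the value is zero at the prescribed stock and label, and infinite otherwise. For $j>i$,
$$E_{j,\eta}(\sigma)=\min_{\eta',\kappa}\big\{F_{j-1,\eta'}(\sigma-C\kappa)+(f_j+Cc_j)\kappa+q_j\varphi(\eta',\kappa)\big\},\tag{3}$$
$$F_{j,\eta}(\sigma)=H_j(\sigma)+\min_w\{G_j(w)+E_{j,\eta}(\sigma+w)\}.\tag{4}$$
In (3), $\kappa$ is an admissible value of $y_j$, the sequence $(\eta',\kappa)$ ends in $\eta$, and the last term is omitted if $j\notin T$.

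Store each function as a sorted list of pieces, with its values at the breakpoints, and merge adjacent pieces whenever possible. The minimum in (3) has at most $m+1$ terms and takes time linear in the list lengths. So does the addition of $H_j$.

As $G_j$ is convex, its segments can be treated as independent bounded variables. After a translation, the minimum in (4) is therefore obtained by one step
$$E(\sigma)\ \longleftarrow\ \min_{0\le e\le u}\{E(\sigma+e)+\lambda e\}$$
for each segment, of length $u$ and slope $\lambda$, taken from left to right.

Such a step minimizes $E(\sigma')+\lambda\sigma'$ over the window $\sigma'\in[\sigma,\sigma+u]$ and subtracts $\lambda\sigma$. By lower semicontinuity, the minimum is attained at an end of the window or at a breakpoint inside it. Breakpoints enter and leave the window in the same order. A double-ended queue therefore gives their minimum, as a step function of $\sigma$, in linear time. So the whole step takes linear time.

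After each step, the current function is $F_{j,\eta}$ for an instance with $H_j=0$ and $G_j$ truncated. By Lemma 2.2 it has $O(n^2K)$ pieces. There are $O(K)$ steps in all, which gives the bound.

Each stored line is a piece of some $F^y$ for such an instance. Each stored breakpoint is a breakpoint of some $F^y$ or the intersection of two such lines. Hence all numbers have polynomial size. ∎

**Proof of Theorem 2.1.** For part 1, start from $i=0$ and compute $\min_\eta F_{n,\eta}(0)$. A solution is recovered by tracing back through (3) and (4).

For part 2, build an acyclic graph with a node $(i,\beta,\eta)$ for each period $i$, breakpoint $\beta$ of $H_i$ and label $\eta$. For $i\in\{0,n\}$ use only $\beta=0$, and for $i=0$ only the zero label. There are $O(K)$ nodes. For $i<j$, the arc from $(i,\beta,\eta)$ to $(j,\beta',\eta')$ has as its length the least cost of periods $i+1,\dots,j$, with these end conditions and with $x_t<Cy_t$ in at most one period.

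To compute the lengths, enumerate the exceptional period $l$ and the value $\kappa=y_l$. Regard its unused capacity $e=C\kappa-x_l$ as extra outflow. This replaces $G_l$ by
$$\widetilde G_l(w)=\min\{G_l(w-e)-c_le:\ 0\le e\le C\kappa\},$$
which is convex and has at most one more segment. All batches are now full, so Lemma 2.3 applies. There are $O(nK)$ choices of starting node, $l$ and $\kappa$, giving $O(n^3K^3)$ operations.

Every finite-length path from period $0$ to period $n$ yields a feasible solution of the same cost. Conversely, take an optimal $y$ with $\sum_ty_t$ minimum, and the solution of Lemma 1.1 for this $y$. If $x_t=0<y_t$, we could lower $y_t$ to zero at no extra cost, since $f_t\ge0$ and $\varphi$ is nondecreasing. Hence $x_t=Cy_t$ unless $x_t$ is loose. By Lemma 1.1, the regeneration points of this solution define a path of length at most the optimal cost. A shortest path therefore solves the problem. ∎

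## 3 LSB with Start-ups

Add to (F1) variables $z_t\ge\max\{y_t-y_{t-1},0\}$, with $y_0=0$, and a cost $q\sum_tz_t$. In the example of Section 2, the crossing plans have three start-ups between them and the uncrossed plans have four. This is enough to bring the subset sums back.

The *extension complexity* of an instance is the least number of inequalities in a linear extended formulation of the convex hull of its feasible solutions. A lower bound stated for a problem refers to an infinite sequence of its instances.

**Theorem 3.1** *LSB with start-ups is NP-hard and has extension complexity $2^{\Omega(n/\log n)}$. This holds with nonnegative demands, no stock bounds, and a price and costs that are nonnegative and constant over time.*

We need two lemmas, which are used again later. *Subset sum data* are positive integers $a_0,a_1,\dots,a_N$ with $a_0\le W:=\sum_{g=1}^Na_g$. Their *solutions* are the vectors $\xi\in\{0,1\}^N$ with $\sum_g a_g\xi_g=a_0$.

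A lot-sizing instance with $N$ sales opportunities *encodes* the data, with threshold $\Gamma^*$, if:

- every feasible solution costs at least $\Gamma^*$; and
- the sales vectors attained at cost $\Gamma^*$ are exactly the vectors $(a_g\xi_g)_g$ for which $\xi$ is a solution.

The first lemma follows [1], [10] and [14].

**Lemma 3.2** *Suppose a problem has linear costs, and an encoding with $O(N)$ periods and its threshold can be constructed in polynomial time for all subset sum data. Then the problem is NP-hard and has extension complexity $2^{\Omega(n/\log n)}$.*

**Proof.** NP-hardness follows from that of subset sum. Göös, Jain and Watson [10, Theorem 1 and the remark following it] give bounded-degree graphs on $\nu$ nodes whose stable set polytopes have extension complexity $2^{\Omega(\nu/\log\nu)}$. Delete any isolated nodes, which lowers this by at most $2\nu$.

Number the edges, give edge $e$ the weight $4^e$, and give each node the total weight of its edges. Use these $N=O(\nu)$ weights as data, with $a_0=\sum_e4^e$. No carries occur in base 4, so a solution consists precisely of a stable set and the edges it does not meet.

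The solutions of cost $\Gamma^*$ therefore span a face that maps linearly onto the stable set polytope. Neither passing to a face nor taking a linear image increases extension complexity. ∎

**Lemma 3.3** *Consider an instance of the form (F1), possibly with a set-up rule, with integer capacity, demands and bounds. Allow $f_t$ and $p_t$ of either sign. Suppose it encodes the data when $x_t=Cy_t$ is imposed. Replace every $f_t$ by $f_t+MC$ and every $p_t$ by $p_t+M$. For a suitable $M$, computable in polynomial time, these coefficients are nonnegative, and the instance encodes the data both with and without the constraints $x_t=Cy_t$.*

**Proof.** Since $\sum_tx_t=\sum_t(d_t+v_t)$, the change adds $M\sum_t(Cy_t-x_t)$ to the cost, apart from a constant that we ignore. The bounds on $x,y,v$ give a lower bound $\Gamma_0$ on the original cost of any feasible solution. Take $M>\Gamma^*-\Gamma_0$, large enough also for nonnegativity. An integral solution with unused capacity then costs more than $\Gamma^*$.

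For fixed $y$ we have a network flow problem in $(x,v,\sigma)$, with convex costs and with integer bounds and breakpoints. Its optimal solutions form a polytope with integral vertices. If their cost is at most $\Gamma^*$, all these vertices use full batches, and hence so do all the optimal solutions. The hypothesis then applies to them. ∎

**Proof of Theorem 3.1.** By the lemmas, it suffices to give an encoding with full batches. Scale the data so that they are multiples of 4, and put
$$C=40NW,\qquad q=8W,\qquad \delta_g=2W+a_g/4,\qquad h_t=b_t=1,\qquad f_t=c_t=p_t=0.$$
There are $N$ blocks of six periods, followed by one period with demand $C-a_0$. The demands in block $g$ are
$$\tfrac C2+\delta_g,\quad \tfrac C2-W-\delta_g,\quad \tfrac C2+W-\delta_g,\quad \tfrac C2-W+\delta_g,\quad W,\quad 0 .$$
They are nonnegative and sum to $2C$. The only sale in the block is in its third period, with bound $a_g$.

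As $W<C$, the condition $\sigma_n=0$ forces total sales of $a_0$ and exactly $2N+1$ set-ups.

Number the periods of block $g$ from 1 to 6. Let $V$ be the total sales before the block, $v$ the sale in it, and $V'=V+v\le W$. Let $Y_t$ be the number of set-ups from the start of the horizon up to period $t$ of the block, less $2(g-1)$. Then
$$
\begin{aligned}
\sigma_1&=C(Y_1-\tfrac12)-\delta_g-V, & \sigma_2&=C(Y_2-1)+W-V,\\
\sigma_3&=C(Y_3-\tfrac32)+\delta_g-V', & \sigma_4&=C(Y_4-2)+W-V',\\
\sigma_5&=C(Y_5-2)-V', & \sigma_6&=C(Y_6-2)-V'.
\end{aligned}
$$
Call a solution *regular* if $Y_2=1$ and $Y_4=Y_5=Y_6=2$ in every block.

In every solution, $|\sigma_1|$ and $|\sigma_3|$ are at least $C/2-4W$ in each block. In an irregular solution, some other stock has absolute value at least $C-W$. Its cost is therefore at least
$$N(C-8W)+C-W\ \ge\ NC+31NW.\tag{5}$$

In a regular solution, each block has $y_5=y_6=0$ and
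$$|\sigma_2|+|\sigma_4|+|\sigma_5|+|\sigma_6|=2W+v.$$
Four plans remain possible in a block. In the table, the excess is the stock cost of periods 1 and 3, plus the start-up cost, minus $C-2\delta_g+2q$.

| $(y_1,y_2,y_3,y_4)$ | stock cost of periods 1 and 3 | start-ups | excess |
|---|---|---|---|
| $(1,0,0,1)$ | $C-2\delta_g+v$ | 2 | $v$ |
| $(0,1,1,0)$ | $C+2\delta_g-v$ | 1 | $a_g-v$ |
| $(1,0,1,0)$ | $C-V-V'$ | 2 | $2\delta_g-V-V'>0$ |
| $(0,1,0,1)$ | $C+V+V'$ | 2 | $2\delta_g+V+V'>0$ |

The last period contributes one more start-up. With $s,r,z$ at their least values, a regular solution therefore costs the sum of its excesses plus
$$\Gamma^*=\sum_{g=1}^N(C-2\delta_g+2q+2W)+a_0+q\ \le\ NC+23NW.$$
By (5), every solution costs at least $\Gamma^*$. Equality holds exactly when the solution is regular and each block uses the first plan with $v=0$ or the second plan with $v=a_g$. Such a choice is feasible exactly when the sales sum to $a_0$. So the instance encodes the data.

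The modification in Lemma 3.3 keeps the price and the costs constant over time. ∎

## 4 LSB with General Set-up Rules

We now show that every violation of (1) has the same effect as start-ups. For statements about the convex hull, we use the variables of (F1) together with $z_t\ge\varphi(y_{t-k+1},\dots,y_t)$ for $t\in T$.

**Theorem 4.1** *Let $\varphi$ be a fixed rule that is not multimodular. Then LSB($\varphi$) and DLSB($\varphi$) are NP-hard and have extension complexity $2^{\Omega(n/\log n)}$. This holds with the linear costs and stock bounds of (F1), and with nonnegative demands.*

Theorems 2.1 and 4.1 together classify DLSB($\varphi$) for every rule, and LSB($\varphi$) for every nondecreasing rule. Submodularity also marks a boundary for soft constraints on arbitrary sets of variables [5]. Here the interactions are confined to consecutive periods, and the hardness has to be carried by a single stock level.

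**Lemma 4.2** *Let $A,B$ violate (1) with $\|A-B\|_1$ minimum. Then $\Phi$ is infinite at every integer point of the box $[A\wedge B,A\vee B]$ other than $A$, $B$, $A\wedge B$ and $A\vee B$.*

**Proof.** Both $\Phi(A)$ and $\Phi(B)$ are finite. Measure points of the box from $A\wedge B$ and write them as $(\zeta,\omega)$. Here $\zeta$ contains the coordinates where $A>B$, and $\omega$ those where $A<B$. Thus $A=(\bar\zeta,0)$ and $B=(0,\bar\omega)$.

Suppose $\Phi$ is finite at a further point $(\zeta,\omega)$. By symmetry, assume $\zeta\notin\{0,\bar\zeta\}$. Each of the three pairs used below is at distance less than $\|A-B\|_1$, and so satisfies (1).

The pair $(\zeta,\omega),B$ shows that $\Phi(\zeta,\bar\omega)$ is finite. The pairs $A,(\zeta,\bar\omega)$ and $(\zeta,0),B$ then give
$$\Phi(\zeta,0)+\Phi(A\vee B)\le\Phi(A)+\Phi(\zeta,\bar\omega),$$
$$\Phi(A\wedge B)+\Phi(\zeta,\bar\omega)\le\Phi(\zeta,0)+\Phi(B).$$
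All terms are therefore finite. Adding the inequalities gives (1) for $A,B$, a contradiction. ∎

**Proof of Theorem 4.1.** Take $A,B$ as in Lemma 4.2. They are incomparable. After exchanging them if necessary, there are $i<j$ with $A_i>B_i$ and $A_j<B_j$. Define
$$\alpha(Y)=\frac{Y_i-B_i}{A_i-B_i},\qquad \alpha'(Y)=\frac{Y_j-A_j}{B_j-A_j}.$$
At $A$, $B$, $A\wedge B$ and $A\vee B$, the pair $(\alpha,\alpha')$ equals $(1,0)$, $(0,1)$, $(0,0)$ and $(1,1)$ respectively. Since (1) fails, there is a rational $\theta$ with
$$\Phi(A)+\Phi(B)-\Phi(A\vee B)<\theta<\Phi(A\wedge B).$$
The function
$$\psi=\Phi-\Phi(A)\alpha-\Phi(B)\alpha'+\theta(\alpha+\alpha'-1)$$
vanishes at $A$ and $B$, and is positive, possibly infinite, at the other two points. Choose $Q>0$ so that $Q\psi>2W$ at those two points.

Translate $A$ and $B$ by the same integer so that $\min\{A_0,B_0\}=0$. Extend both to the indices $-P,\dots,k+P$ by steps of size 0 or 1, so that both start at 0 and end at $\Lambda=\max\{A_k,B_k\}$. The constant $P\ge1$ depends only on $\varphi$. The extended sequences $\underline Y=A\wedge B$ and $\overline Y=A\vee B$ are nondecreasing.

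Again it suffices to give an encoding with full batches. Let $C=2W$. There are $N$ blocks, each with periods $-P+1,\dots,k+P$, followed by one period with demand $C-a_0$. In block $g$ put
$$d_t=C(\underline Y_t-\underline Y_{t-1}),\qquad L_t=-W,\qquad U_t=C(\overline Y_t-\underline Y_t).$$
Allow sales of up to $a_g$ in period $j$ of the block, and apply the rule with weight $Q$ to its periods $1,\dots,k$.

Let $Y_t$ be the cumulative number of batches up to period $t$ of the block, less $(g-1)\Lambda$. Let $V_t\in[0,W]$ be the cumulative sales. Then
$$\sigma_t=C(Y_t-\underline Y_t)-V_t.$$
This has three consequences.

- The stock bounds say exactly that $\underline Y\le Y\le\overline Y$. By Lemma 4.2, $(Y_0,\dots,Y_k)$ is one of the four points above.
- The backlog $r_t=\max\{-\sigma_t,0\}$ equals $V_t$ if $Y_t=\underline Y_t$, and is zero otherwise.
- The condition $\sigma_n=0$ says that $y_n=1$ and total sales equal $a_0$.

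Give block $g$ the cost
$$\Psi_g=2(r_i+r_j)-V_i-V_j+a_g\alpha'(Y)+Q\psi(Y).$$
Up to a constant, this consists of backlogging costs, prices, linear set-up costs and the weighted rule. Let $v=V_j-V_i$ be the sale in the block.

- At $A$ we have $r_i=0$ and $r_j=V_j$, so $\Psi_g=v$.
- At $B$ we have $r_i=V_i$ and $r_j=0$, so $\Psi_g=a_g-v$.
- At the other two points, $\Psi_g\ge Q\psi-2W>0$.

Thus the total cost is nonnegative. It is zero exactly when each block uses $A$ with $v=0$ or $B$ with $v=a_g$. Every such choice with total sales $a_0$ is realized by the extended sequences. So the instance encodes the data, and Lemmas 3.3 and 3.2 complete the proof. ∎

Sales, backlogging and capacity are all needed for this hardness. The following proposition uses only standard regeneration arguments.

**Proposition 4.3** *For every fixed rule, LSB($\varphi$) is polynomial in each of the following cases.*

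*(a) No sales: the domain of each $G_t$ is a point.*

*(b) No backlogging, or more generally each $H_t$ is linear on its domain.*

*(c) No capacity: $C$ exceeds the largest possible total outflow.*

**Proof.** Use the graph from the proof of Theorem 2.1, and consider the solution of Lemma 1.1 for an optimal $y$. For an arc from $(i,\beta,\eta)$ to $(j,\beta',\eta')$, it suffices to optimize over a family of feasible partial solutions that contains any regeneration interval of this solution with these ends. Enumerate a period $l$ such that $x_t\in\{0,Cy_t\}$ for the other periods $t$ of the interval.

(a) Stocks before $l$ are determined by $\beta$ and the number of batches produced so far. Stocks from $l$ onwards are determined by $\beta'$ and the number still to be produced. There are $O(n)$ values per period, so a shortest path over periods, stocks and labels gives the arc length.

(b) Substitute the balance equations to move the linear stock costs into the $c_t$ and $G_t$. Order the segments of $G_{i+1},\dots,G_j$ by slope, breaking ties by period and then from left to right. Inside a regeneration interval, a small amount of outflow can be moved between any two periods without violating a stock bound. Optimality and the lexicographic choice therefore imply that the segments are filled in this order.

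Hence $w$ is determined by its total over the interval. If no $w_t$ is loose, there are $O(K)$ possible totals. Otherwise no $x_t$ is loose, and the total is $\beta-\beta'$ plus one of $O(n)$ multiples of $C$. Apply (a) to each resulting $w$.

(c) Here $x_t<C$ always, so $x_t=0$ for $t\ne l$. Once $y_l$ is fixed, the flows are found by linear programming. The other set-ups are found independently, by a shortest path over labels. ∎

## 5 Production in Series with Sales

In Zangwill's model [20], an item passes through several uncapacitated levels. Production $x^l_t$ at level $l$ requires a set-up $y_t^l$. Stocks $s^l_t\ge0$ start and end at zero and satisfy
$$s^l_{t-1}+x^l_t=x^{l+1}_t+s^l_t.$$
At the last level, $x_t^{l+1}$ stands for the outflow $d_t+v_t$.

With fixed demands, this problem is polynomial in the numbers of periods and levels [20]. Demands at intermediate levels are known to lead to NP-hardness [21]. We show that sales at the last level do so too. The reduction uses the half-product form of a square [2].

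**Theorem 5.1** *Uncapacitated lot-sizing in series, with sales at the last level, no backlogging, and nonnegative set-up and linear costs, is NP-hard when the number of levels is part of the input. With $n$ periods and $n$ levels it has extension complexity $2^{\Omega(n/\log n)}$.*

**Proof.** Take $n=N+1$ periods and levels. Let $d_n=1$ and $u_g=a_g$ for $g\le N$, with all other demands and sales bounds zero. We permit the flow $x^1_1$ and, for each $g\le N$, the following flows:

- $x^{g+1}_g$ and $s^{g+1}_g$, which form an early route from level $g$ in period $g$ to level $g+1$ in period $g+1$;
- $s^g_g$ and $x^{g+1}_{g+1}$, which form a late route between the same two points;
- $x^l_g$ for $l\ge g+2$, which connect the early route to the sale in period $g$.

For fixed $y$ we have a network flow problem with integer data. As in Lemma 3.3, a large unit cost of polynomial size therefore excludes all other flows.

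Put $\xi_g=y^{g+1}_g$ and $\xi'_g=y^{g+1}_{g+1}$. The final demand forces $\xi_g+\xi'_g\ge1$. A sale requires the early set-up, so $v_g\le a_g\xi_g$. With $M=5W^2$, take the cost
$$M\sum_g\big[(\xi_g+\xi'_g-1)+(a_g\xi_g-v_g)\big]+\sum_g\big[2a_gs^{g+1}_g+(a_g^2-2a_g-2a_0a_g)\xi_g\big]+a_0^2 .$$
All its set-up costs, storage costs and prices are nonnegative.

If the first sum is nonzero at an integral solution, the cost is at least $M-2W-2W^2>0$. If it is zero, exactly one route of each pair is open and $v_g=a_g\xi_g$. Then
$$s^{g+1}_g=\xi_g\Big(1+\sum_{g'>g}a_{g'}\xi_{g'}\Big),$$
and the cost equals $\big(\sum_ga_g\xi_g-a_0\big)^2$. Every $\xi\in\{0,1\}^N$ is realized in this way.

It follows that every solution has nonnegative cost. A solution of cost zero is a convex combination of integral ones with the same $y$ and cost zero, so it also has $v_g=a_g\xi_g$. The instance thus encodes the data, and Lemma 3.2 applies. ∎

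## 6 Extensions

The classification leaves out LSB($\varphi$) for multimodular rules that are not nondecreasing. Some assumption is needed there, because set-ups without production can transmit constraints. For example, $y_1+y_2=1$ is a multimodular rule. Imposing it on both sides of a period with prohibitive production cost forces the two neighbouring set-ups to be equal, and equality is a rule covered by Theorem 4.1.

Our reductions start from subset sum, so they establish NP-hardness only in the ordinary sense. Whether the serial problem with sales is strongly NP-hard is left open. So is the best exponent in Theorem 2.1.

Finally, we do not know whether the convex hull of LSB has an extended formulation of polynomial size. The stock levels visited by our algorithm depend on the objective function, so the usual passage from a dynamic program to a linear program does not apply.
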